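\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\RR}{\mathcal R}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Proof}{\noindent{\em Proof:} }
\newcommand{\QED}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{\bf Parametric Systems with Tame Lipschitz Flows:\\ Weakest Constraints on Functional Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems over the real numbers which combine discrete updates with non-linear differential equations, and whose description contains unspecified constants and functions. We compute a first-order constraint on these parameters which holds exactly when a given formula is an inductive invariant. The equivalence is valid whenever the vector fields are locally Lipschitz and the continuous data are locally definable in a polynomially bounded o-minimal structure, for instance for quantifier-free specifications with arbitrary analytic parameters. If the state contains functions, we also assume flatness and completability. For such flows, symbol elimination previously gave only sufficient constraints. We show that universal constraints do not suffice, and that neither Lipschitz continuity nor definability can be omitted.
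\end{abstract}

\section{Introduction}

A model of a controlled process often leaves some functions open, such as an outside temperature, a friction law or the shape of a safety margin. One would like to know for which choices of these functions a safety property is an inductive invariant. The best possible answer is a {\em weakest constraint}: a formula about the parameters alone which is both necessary and sufficient.

Sofronie-Stokkermans \cite{source} obtains constraints by hierarchical reasoning and quantifier elimination. Her synthesis theorem for systems in which variables and functions are updated \cite[Thm.~15]{source} yields, under locality assumptions, a constraint which is weakest among the universal ones (see \cite[Thm.~6]{pms} for this formulation). The method also applies to linear hybrid automata and families of them \cite{source,pms,sm}. For general differential equations it uses instances of the mean value theorem. The resulting constraints \cite[Thm.~18]{source} are only sufficient, as the conclusions of \cite{source} point out.

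Exact criteria for non-linear flows are known in other settings. Nagumo's theorem \cite{nagumo} characterizes invariance of closed sets when no mode invariant restricts the flow. Liu, Zhan and Zhao \cite{lzz} treat semialgebraic sets and mode invariants for polynomial vector fields, with constants as parameters; see \cite{gs,pp} for recent developments. Platzer and Tan \cite{pt} extend this to given Noetherian functions. The criteria in \cite{lzz,gs,pp,pt} use Lie derivatives up to an order which depends on the functions involved. They therefore give no formula when the functions are unknown.

In this paper we extend the synthesis of weakest constraints to non-linear flows in any dimension. Functional parameters may occur in the vector fields, mode invariants, updates and candidate invariant, and may depend on all variables. We prove the following.
\begin{itemize}
\item For every dimension, one first-order formula expresses that the solution of $\dot x=F(x)$ through a given point moves into a set $B$. It is correct whenever $F$ is locally Lipschitz and $F,B$ are {\em tame}, i.e.\ locally definable in a polynomially bounded o-minimal structure (Theorem~\ref{thm-in}).
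\item Under these hypotheses on the flows, and with flatness and completability assumptions on any functions in the state, we compute a constraint which is weakest among {\em all} constraints. For parameters given by semialgebraic templates, invariant checking is then decidable (Theorem~\ref{thm-main}).
\item A weakest universal constraint need not exist. No exact first-order constraint need exist if tameness is replaced by $C^r$-smoothness ($r$ finite), or Lipschitz continuity by H\"older continuity (Theorem~\ref{thm-limits}).
\end{itemize}
Our treatment of discrete updates follows \cite{source}. The new ingredient is the exact elimination of the trajectory.

\smallskip
\noindent{\bf Structure of the paper.} Section~\ref{sec-prelim} collects facts on tame structures. Section~\ref{sec-problems} defines the systems and states our assumptions. Section~\ref{sec-discrete} deals with updates. Section~\ref{sec-flows} deals with flows and contains the main theorem. Section~\ref{sec-limits} gives the negative results, and Section~\ref{sec-concl} concludes.

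\subsection{Idea}

\begin{example}{\em
The temperature controller of \cite{source} has a mode with $\dot t=1$, $\dot x=-k(x-f(t))$ and mode invariant $T_m\le x$. Let $k>0$, $T_m<T_M$ and $\Phi=(T_m\le x\le T_M)$. The constraint derived in \cite{source} is $\forall c\,(k(f(c)-x(c))\le0)$. It forbids all warming and still mentions the trajectory $x$. For locally Lipschitz $f$ the exact condition is $\forall t\,(f(t)\le T_M)$. Here it suffices to inspect the field on the boundary of $\Phi$.
}\end{example}

\begin{example}{\em
Let $\dot t=1$, $\dot y=f(t,y)$, with mode invariant $y\ge g(t)$ and analytic parameters $f,g$. Does the solution starting at $(0,g(0))$ move into the region $y>g(t)$? The first non-zero Lie derivative of $y-g(t)$ gives the answer, but the choices $g=0$, $f=\pm t^k$ show that its order is unbounded. There is nevertheless a first-order answer: the solution does so iff $f(t,g(t))>g'(t)$ for all small $t>0$.
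}\end{example}

In the second example we located the solution by asking in which direction the field crosses a nearby boundary. We do the same in general. On a generic line through a point of the solution, the field crosses every nearby sheet of the boundary {\em towards} that point. This allows us to project one coordinate away. The projected curve no longer solves a known differential equation. However, on the boundary of the projected set we still know its velocity, up to an error proportional to the distance from the curve. That is enough to repeat the step.

\section{Tame structures}\label{sec-prelim}

\subsection{Logic: Preliminaries}

Let $\Pi_0$ be the signature of ordered rings, $\Sigma_P$ a finite set of {\em parameters} (constant and function symbols), and $\Pi_P=\Pi_0\cup\Sigma_P$. An {\em interpretation} $\A$ is an expansion of the ordered field $\R$ to $\Pi_P$. A {\em constraint} is a first-order $\Pi_P$-sentence.

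Single letters may denote tuples. For $x\in\R^m$ we write $\bar x=(x_1,\dots,x_{m-1})$; the space $\R^0$ is a point. The Euclidean norm is $|\cdot|$, and $\bd B$ is the topological boundary of $B$. {\em Eventually} means ``for all sufficiently small $t>0$''.

\subsection{O-minimal structures}

Let $\RR$ be an expansion of the real field. {\em Definable} means definable in $\RR$ with real constants. $\RR$ is {\em o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is {\em polynomially bounded} if every definable function $\R\to\R$ is $O(x^N)$ at $+\infty$ for some $N$. The real field has both properties, and so has its expansion $\R_{\rm an}$ by restricted analytic functions \cite{vdd86}. A set or map is {\em locally definable} if its restriction to every closed ball is definable.

For the rest of this section $\RR$ is o-minimal and polynomially bounded. We use the following facts.
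\begin{description}
\item[(O1)] \cite{vddbook} $\RR$ and its elementary extensions have definable choice and $C^1$ cell decomposition. Their definable functions satisfy the monotonicity, extreme value, intermediate value and mean value theorems. Dimension obeys the fibre formula. For a definable $B\ne\emptyset$ in $m$-space, $\dim\bd B<m$ and $\dim({\rm cl}(B)\setminus B)<\dim B$.
\item[(O2)] \cite{pawlucki} A definable subset of $\R^m$ of dimension $<m$ is covered by finitely many sets, each of which is, in suitable orthonormal coordinates, the graph of a definable Lipschitz function $\varphi:\R^{m-1}\to\R$. (An $L$-Lipschitz function on a subset is extended by $z\mapsto\inf_w(\varphi(w)+L|z-w|)$.)
\end{description}

\subsection{Elementary extensions}

Let $K$ be an elementary extension of $\RR$, and let $B_K$ denote the extension of a definable set $B$. A vector over $K$ is {\em finite} if its norm is below some real number, and {\em infinitesimal} if its norm is below every positive real number. A finite $v$ differs by an infinitesimal from a unique real vector $\st v$. We write $v=O(w)$ if $|v|\le C|w|$ for some real $C$.
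\begin{description}
\item[(O3)] \cite{ms,vdd97} If $Y\subseteq K^m$ is definable in $K$ (with constants from $K$), then $\st Y=\{\st y\mid y\in Y\text{ finite}\}$ is definable in $\RR$, and $\dim\st Y\le\dim Y$.
\end{description}
Polynomial boundedness is needed only for the next lemma, a variant of known properties of power-bounded structures \cite{vdd97}.

\begin{lemma}\label{lem-log}
Let $D\subseteq K^k$ be open and $r:D\to K\setminus\{0\}$ a $C^1$ function, both definable in $K$, and let $1\le j\le k$. Let $E$ be the set of standard parts of the finite points of $D$ at which $\partial_jr/r$ is not finite. Then $E$ is nowhere dense in $\R^k$.
\end{lemma}
\Proof Let $h=r/\partial_jr$ on the open set $D_1$ where $\partial_jr\ne0$, and let $Y$ be the standard part of the graph of $h$. By (O3), $\dim Y\le k$ and $E=\{c\mid(c,0)\in Y\}$ is definable. Suppose $E$ has interior. The set $\st(\bd D_1)$ and the set of all $c$ with infinite fibre $Y_c$ have dimension $<k$. So $E$ contains a closed box $J$ with non-empty interior which avoids both.

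For $c\in J$, the points with standard part $c$ form a convex set which meets $D_1$ and misses $\bd D_1$. It therefore lies in $D_1$. At one of these points $h$ is infinitesimal. It is then infinitesimal at all of them, since otherwise $Y_c$ would be infinite by the intermediate value theorem. Hence $h$ is infinitesimal throughout $J_K$.

Restrict $r$ and $h$ to an edge of $J_K$ parallel to the $j$-th axis, so that $r'/r=1/h$. The maximum $\mu>0$ of $|h|$ on this edge is infinitesimal. The set where $h$ is not $C^1$ or $|h'|>\sqrt\mu$ is a finite union of points and of intervals of length at most $2\sqrt\mu$. Thus $|h'|\le\sqrt\mu$ on an interval with distinct real endpoints. Let $a$ be its midpoint and put
\[
g(y)=r(a+yh(a))/r(a)\qquad(0\le y\le\mu^{-1/2}).
\]
Then $g>0$ and $g(0)=1$. For finite $y$, the quotient $g'(y)/g(y)=h(a)/h(a+yh(a))$ has standard part $1$, so $g/2\le g'\le2g$. The mean value theorem gives $\frac98g(y)\le g(y+\frac14)\le2g(y)$. In particular $g$ and $g'$ are finite at finite points. The standard part of the graph of $g$ is therefore the graph of a function on $[0,\infty)$ which grows exponentially. By (O3) this function is definable, a contradiction. \QED

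\section{Verification problems for parametric systems}\label{sec-problems}

\begin{definition}
A {\em system} $S$ consists of
\begin{itemize}
\item continuous variables $x=(x_1,\dots,x_n)$, discrete variables $d$ (also real-valued), and a finite set $\Sigma$ of {\em state functions}, disjoint from $\Sigma_P$;
\item a formula ${\sf Init}$ in $x,d,\Sigma$ and a formula ${\sf Update}$ in $x,d,\Sigma$ and primed copies $x',d',\Sigma'$, both of which may use $\Pi_P$;
\item a finite set $Q$ of modes and, for $q\in Q$, an $n$-tuple $F_q(x,d)$ of $\Pi_P$-terms and a $\Pi_P$-formula ${\sf Inv}_q(x,d)$.
\end{itemize}
\end{definition}
Fix an interpretation $\A$. A state assigns values to $x,d,\Sigma$. During a {\em flow} in mode $q$, the values of $d$ and $\Sigma$ stay fixed, and $x$ follows a $C^1$ curve $\gamma:[0,T]\to\R^n$ which satisfies $\dot\gamma=F_q(\gamma,d)$ and ${\sf Inv}_q(\gamma,d)$ at all times. A formula $\Phi$ is an {\em inductive invariant in $\A$} if it holds in the initial states and is preserved by all updates and flows.

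For $Q=\emptyset$ these are transition constraint systems over $\R$. Hybrid automata are obtained by taking $\Sigma=\emptyset$, storing the current mode in $d$ and testing it in ${\sf Inv}_q$. Time is a continuous variable with derivative $1$.

\begin{definition}
A constraint $\overline\Gamma$ is {\em exact} on a class of interpretations if, for every $\A$ in the class, $\A\models\overline\Gamma$ iff $\Phi$ is an inductive invariant in $\A$.
\end{definition}
An exact constraint is weakest: on the class, an arbitrary constraint guarantees invariance iff it entails $\overline\Gamma$.

A formula is {\em simple} if it arises from a $\Pi_P$-formula by substituting terms, which may contain state functions, for free variables. Let $\Delta$ be $\Sigma$ or $\Sigma'$. A formula $\Theta=\forall u\,\psi$ is {\em $\Delta$-flat} if $\psi$ is simple and every argument of a $\Delta$-symbol is either a variable from $u$ or a {\em fixed argument}, i.e.\ a term with no $\Delta$-symbol and no variable from $u$. For a finite set $U$ of terms, $\Theta[U]$ is the conjunction of the instances of $\psi$ with the variables $u$ replaced by members of $U$.

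We call $\Theta$ {\em completable for $\Delta$ in $\A$} if the following holds for all values of the free variables and of the primed and unprimed state functions. Let $U\subseteq\R$ be finite, non-empty, and contain the values of the fixed arguments. If $\psi$ holds for all values of $u$ in $U$, then the functions in $\Delta$ can be redefined, without change on tuples from $U$, so that $\Theta$ holds.

\begin{description}
\item[Assumption 1 (flatness):] ${\sf Init}$ and $\Phi=\forall u\,\psi$ are $\Sigma$-flat, and ${\sf Update}$ is $\Sigma'$-flat. The fixed arguments of $\Phi$ contain no continuous variable.
\item[Assumption 2 (completability):] In $\A$, the formulae ${\sf Init}$ and $\Phi$ are completable for $\Sigma$, and ${\sf Update}$ is completable for $\Sigma'$.
\item[Assumption 3 (tame Lipschitz flows):] Let $\psi_0(x,d,u,v)$ be $\psi$ with the terms headed by $\Sigma$-symbols replaced by new variables $v$. There is a polynomially bounded o-minimal structure $\RR$ such that, in $\A$, for all $q\in Q$ and all values of $d,u,v$, the map $F_q(\cdot,d)$ is locally Lipschitz, and this map and the sets ${\sf Inv}_q(\cdot,d)$ and $\psi_0(\cdot,d,u,v)$ are locally definable in $\RR$.
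\end{description}
The structure $\RR$ may depend on $\A$, and its theory need not be decidable.

\begin{example}{\em
If $\Sigma=\emptyset$, Assumptions 1 and 2 hold for arbitrary formulae, with $u$ empty. Typical completable formulae are definitions of $g'(u)$ by mutually exclusive cases in terms of unprimed symbols, sortedness of an array, and bounds $l(u)\le g(u)\le h(u)$ by parameters with $l\le h$ in $\A$.

Assumption 3 is void if $Q=\emptyset$. It holds with $\RR=\R_{\rm an}$ if $\psi$ and the ${\sf Inv}_q$ are quantifier-free and every functional parameter is either analytic, or semialgebraic and locally Lipschitz.
}\end{example}

\section{Systems modeled using transition constraints}\label{sec-discrete}

This section repeats the hierarchical reduction of \cite{source}, with one difference. In the condition ${\sf Comp}_f$ used there, the parameters may be completed together with the other functions. In Assumption 2 they are held fixed. This is why the result below holds for each interpretation separately.

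\begin{lemma}\label{lem-hier}
From a $\Delta$-flat $\Theta$ and a simple $G$ we can compute a simple formula $G_1$, without $\Delta$-symbols and with new variables $w$, such that $\exists\Delta\,(\Theta\wedge G)$ is equivalent to $\exists w\,G_1$ in every $\A$ in which $\Theta$ is completable for $\Delta$.
\end{lemma}
\Proof By adding new existentially quantified variables and defining equations, make all arguments of $\Delta$-symbols in $G$ variables. Let $U$ consist of these arguments, the fixed arguments of $\Theta$, and one more new variable. The truth of $G$ depends on $\Delta$ only through its values on tuples from $U$. By completability, $\Theta$ can therefore be replaced with $\Theta[U]$.

Now {\em purify}: replace each term $g(a)$ with $g\in\Delta$ by a new variable $v_{g(a)}$, and add the congruence axioms $a=b\to v_{g(a)}=v_{g(b)}$. Values of the new variables come from functions iff they satisfy these axioms. \QED

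\begin{theorem}\label{thm-discrete}
Under Assumption 1 we can compute a constraint $\Gamma_{\rm d}$ with the following property. An interpretation satisfying Assumption 2 is a model of $\Gamma_{\rm d}$ iff in it $\Phi$ holds initially and is preserved by updates.
\end{theorem}
\Proof Apply Lemma~\ref{lem-hier} to ${\sf Init}$ and $\neg\psi$, with $u$ renamed to new free variables. The existential closure of the result says that some initial state violates $\Phi$.

For updates, apply the lemma with $\Delta=\Sigma'$ to ${\sf Update}$ and the primed copy of $\neg\psi$. Then apply it with $\Delta=\Sigma$ to $\Phi$ and the resulting simple formula. The existential closure says that some update destroys $\Phi$. Let $\Gamma_{\rm d}$ be the conjunction of the negations of the two closures. \QED

\section{Systems with non-linear flows}\label{sec-flows}

\subsection{Germs of solutions}

Let $\RR$ be polynomially bounded and o-minimal. We first need the fact that solutions do not oscillate across definable sets. Results of this kind for piecewise analytic fields are given in \cite{sussmann,kb}. The fact is only a tool here, and we prove it in the form we need.

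\begin{lemma}\label{lem-osc}
Let $F:\R^n\to\R^n$ be definable and Lipschitz, $\gamma$ a solution of $\dot x=F(x)$, and $B\subseteq\R^n$ definable. Then $\gamma(t)$ is eventually in $B$ or eventually outside $B$.
\end{lemma}
\Proof We use induction on $n$; the case $n=0$ is trivial. Cover $\bd B$ by graphs as in (O2). If $\gamma$ eventually avoids all of them, the claim follows by connectedness. A graph not containing $\gamma(0)$ is eventually avoided, so consider a graph $x_n=\varphi(\bar x)$ through $\gamma(0)$.

Let $\tilde F(z)$ consist of the first $n-1$ coordinates of $F(z,\varphi(z))$. Let $\zeta$ solve $\dot\zeta=\tilde F(\zeta)$ with $\zeta(0)=\bar\gamma(0)$, and put $\sigma=(\zeta,\varphi(\zeta))$. Define
\[
h(z)=\lim_{s\downarrow0}\frac{\varphi(z+s\tilde F(z))-\varphi(z)}{s}-F_n(z,\varphi(z)).
\]
The limit exists because the quotient is bounded and definable, and $h$ is definable. The curve $\sigma$ is locally Lipschitz and has right derivative $F(\sigma)+h(\zeta)e_n$, where $e_n$ is the last unit vector.

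By induction, $h(\zeta(t))$ eventually has constant sign. So $J(t)=\int_0^th(\zeta)$ is eventually zero, or eventually non-zero with $|J|$ increasing. If $L$ is a Lipschitz constant of $F$, the difference $D=\sigma-\gamma$ satisfies
\[
|D(t)-J(t)e_n|\le L\int_0^t|D|.
\]
For small $t$, Gronwall's inequality gives $|D(t)|\le e^{Lt}|J(t)|$, and hence $D=Je_n+O(t|J|)$.

If $J$ is eventually zero, then eventually $\gamma=\sigma$. The lemma then follows from the induction hypothesis for $\zeta$ and $\{z\mid(z,\varphi(z))\in B\}$. Otherwise $\varphi(\bar\gamma)-\gamma_n=D_n+O(|\bar D|)=J\cdot(1+O(t))$, so $\gamma$ eventually avoids this graph. \QED

Fix such $F$ and $\gamma$. Let $K$ be the set of germs at $0^+$ of the functions $h\circ\gamma$, with $h:\R^n\to\R$ definable. Interpret the functions of $\RR$ on $K$ by composition and its relations by eventual truth.

\begin{lemma}\label{lem-germs}
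\begin{itemize}
\item[(a)] A formula holds of germs in $K$ iff it eventually holds of their values. In particular $K$ is an elementary extension of $\RR$, and its infinitesimals are the germs which tend to $0$.
\item[(b)] Every $\delta\in K$ is eventually $C^1$, and $\dot\delta\in K$.
\item[(c)] If $\delta\ne0$ is infinitesimal, then $\dot\delta/\delta>C$ for every real $C$.
\end{itemize}
\end{lemma}
\Proof (a) Use induction on formulae, with Lemma~\ref{lem-osc} for negation and definable choice for the existential quantifier.

(b) Let $\delta=h\circ\gamma$. Partition $\R^n$ into cells on each of which $h$ agrees with a definable $C^1$ function $\tilde h$ on a neighbourhood of the cell. Eventually $\gamma$ stays in one cell, and then $\dot\delta=(\nabla\tilde h\cdot F)\circ\gamma$.

(c) We may assume $\delta>0$. If $\dot\delta\le C\delta$, then $e^{-Ct}\delta(t)$ is positive and non-increasing on some interval $(0,\varepsilon)$. It cannot then tend to $0$ at $0$. \QED

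\subsection{Eliminating the trajectory}

The following construction makes sense for every set $B$ and every map $V$. Like cylindrical algebraic decomposition \cite{collins}, it removes one coordinate at a time.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: One projection step}

\smallskip
\noindent{\bf Input:} $B\subseteq\R^m$, $V:\R^m\to\R^m$, $c\in\R^{m-1}$ and $\rho>0$, where $m\ge1$.\\
{\bf Output:} $B^*\subseteq\R^{m-1}$ and $V^*:\R^{m-1}\to\R^{m-1}$.
\begin{description}
\item[Step 1:] Put $X=\bd B$, $e=(c,1)$, $\pi x=\bar x-x_mc$ and $[z,y]=(z,0)+ye$. Thus $x=[\pi x,x_m]$. The {\em segment over $z$} is $\{[z,y]\mid|y|\le\rho\}$.
\item[Step 2:] Call a point of $X$ {\em regular} if it has a neighbourhood $\{[z,y]\mid z\in N,\,y\in I\}$, with $N$ an open ball and $I$ an open interval, in which
\begin{itemize}
\item $X$ is the graph $\{[z,\varphi(z)]\mid z\in N\}$ of a $C^1$ function $\varphi:N\to I$, and
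\item membership in $B$ and the sign $s(x)=\sgn\lambda_x(V(x))$ are constant on this graph, where $\lambda_x(w)=w_m-\nabla\varphi(\pi x)\cdot\pi w$.
\end{itemize}
Call the other points of $X$ {\em singular}, and put $s=0$ there. They form a closed set.
\item[Step 3:] Call $y$ with $|y|\le\rho$ a {\em sink over $z$} if $s([z,\tilde y])=\sgn(y-\tilde y)$ for every point $[z,\tilde y]\in X$ on the segment over $z$.
\item[Step 4:] Let $B^*$ be the set of all $z$ over which there is a sink $y$ with $[z,y]\in B$.
\item[Step 5:] If the segment over $z$ contains singular points, let $x$ be the one with largest $x_m$ and put $V^*(z)=\pi V(x)$. Otherwise put $V^*(z)=0$.
\end{description}
\hrule\medskip

\noindent Note that $\lambda_x$ is the linear form with kernel $T_xX$ and $\lambda_x(e)=1$.

The function $\varphi$ in Step 2 is determined by $X$, $N$ and $I$, so no quantification over functions is involved. Consequently $B^*$ and the graph of $V^*$ are defined from $B,V,c,\rho$ by first-order formulae which can be computed from $m$ alone. We define sentences $\theta_m$, in the language of ordered rings with symbols for $B$ and $V$, by
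\begin{align*}
\theta_0(B,V)&:=(B\ne\emptyset),\\
\theta_m(B,V)&:=\exists c_0\ \exists\eta{>}0\ \forall c\,\big(|c-c_0|<\eta\to\exists\rho_0{>}0\ \forall\rho\in(0,\rho_0)\ \theta_{m-1}(B^*,V^*)\big).
\end{align*}

\begin{example}{\em
Let $B=\{x_2>0\}$ and $V(x)=(1,x_1^k)$ with $k$ odd. For every $c$ we get $s([z,0])=\sgn z$, and only the origin is singular. The sinks over $z$ are the $y$ with $\sgn y=\sgn z$. Hence $B^*=(0,\infty)$ and $V^*(0)=1$. In the second round the sinks are positive, so they lie in $B^*$. Thus $\theta_2(B,V)$ holds, and two rounds suffice for every $k$.
}\end{example}

We first show that almost all directions are suitable. This is a version of the regular projections of Mostowski \cite{mostowski} and Parusi\'nski \cite{parusinski}.

\begin{lemma}\label{lem-generic}
Let $B,V$ be definable and $p\in K^m$, where $m\ge1$. For all $c$ outside a nowhere dense subset of $\R^{m-1}$:
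\begin{itemize}
\item[(G1)] $X\cap\R e$ is finite.
\item[(G2)] If $x\in X_K$, $x_m\ne p_m$, and $\pi(x-p)/(x_m-p_m)$ is infinitesimal, then $x$ is regular and $\lambda_x$ has finite coefficients.
\end{itemize}
\end{lemma}
\Proof As $\dim X<m$, the set of all $c$ violating (G1) is definable of dimension $<m-1$.

For (G2), partition $X$ into $C^1$ cells on which $V$ is continuous and membership in $B$ is constant. Refine the partition so that on each cell of dimension $m-1$ the field $V$ is tangent everywhere or nowhere. Let $X_0$ be the union of the closures of the smaller cells and of the sets ${\rm cl}(C)\setminus C$ for the cells $C$ of dimension $m-1$. Then $\dim X_0<m-1$, and near a point $x\in X\setminus X_0$ the set $X$ coincides with a single cell. If $\nu$ is a unit normal at $x$ and $\nu\cdot e\ne0$, the implicit function theorem shows that $x$ is regular, with $\lambda_x(w)=(\nu\cdot w)/(\nu\cdot e)$. These statements transfer to $K$, and $X_0$ does not depend on $c$.

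On the set $x_m\ne p_m$ use the coordinates $(\xi,r)$ given by $x=p+r\cdot(\xi,1)$. In these coordinates take a $C^1$ cell decomposition over $K$ compatible with $X_K$ and $(X_0)_K$. For reasons of dimension, the part of $X_K$ over an open cell of $K^{m-1}$ consists of graphs of $C^1$ functions $r(\xi)\ne0$ and misses $(X_0)_K$. Exclude those $c$ which lie in the standard part of a non-open cell of $K^{m-1}$, or in one of the sets $E$ of Lemma~\ref{lem-log} for these functions. By (O3) and that lemma, the excluded set is nowhere dense.

Let $x$ be as in (G2). This means that $\st\xi=c$. So $x$ lies on one of the graphs, and all $\partial_jr(\xi)/r(\xi)$ are finite. Differentiating $p+r(\xi)(\xi,1)$ with respect to $\xi_j$ gives a tangent vector, whence
\[
\nu_j=-\frac{\partial_jr(\xi)}{r(\xi)}\;\nu\cdot(\xi,1)\qquad(j<m).
\]
If $\nu\cdot(\xi,1)$ were infinitesimal, so would be $\nu_1,\dots,\nu_{m-1}$, and then $\nu_m$. This contradicts $|\nu|=1$. Therefore $\nu\cdot e$ is not infinitesimal, and (G2) follows. \QED

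The next lemma is the main step. Its hypothesis is weaker than saying that $p$ solves $\dot x=V(x)$ for a Lipschitz field $V$. Unlike that statement, it survives projection.

\begin{lemma}\label{lem-key}
Let $B\subseteq\R^m$ and $V:\R^m\to\R^m$ be definable, and let $p\in K^m$ be infinitesimal. Assume that
\begin{equation}\label{calm}
V(x)-\dot p=O(x-p)\quad\text{for every infinitesimal }x\in(\bd B)_K.
\end{equation}
Then $\theta_m(B,V)$ holds iff $p\in B_K$.
\end{lemma}
\Proof We use induction on $m$; the case $m=0$ is trivial. Fix a real $c$ satisfying (G1) and (G2). Fix a real $\rho>0$ so small that the segment over $0$ meets $X$ at most in the origin. Since $X$ is closed, taking standard parts shows:
\begin{equation}\label{small}
\text{a point of $X_K$ on the segment over an infinitesimal $z$ is infinitesimal.}
\end{equation}

\smallskip\noindent{\em Claim 1: $p_m$ is a sink over $\pi p$.}
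Let $x\in X_K$ lie on the segment over $\pi p$. Write $x=p+\delta e$; by (\ref{small}), $\delta$ is infinitesimal. We must show $s(x)=-\sgn\delta$. If $x$ is singular, then $\delta=0$ by (G2), and $s(x)=0$.

Let $x$ be regular. By Lemma~\ref{lem-germs}, $x(t)$ is eventually a $C^1$ curve of regular points of $X$. Hence $\lambda_x(\dot x)=0$. As $\dot p=\dot x-\dot\delta e$, we obtain
\[
\lambda_x(V(x))=-\dot\delta+\lambda_x(V(x)-\dot p).
\]
If $\delta=0$, the right-hand side is $0$ by (\ref{calm}). If $\delta\ne0$, it is $-\dot\delta+O(\delta)$ by (\ref{calm}) and (G2). By Lemma~\ref{lem-germs}(c) its sign is $-\sgn\delta$.

\smallskip\noindent{\em Claim 2: $p\in B_K$ iff $\pi p\in B^*_K$.}
Let $y_1<y_2$ be sinks over a real point $z$. If $y_1\le\tilde y\le y_2$, then $\sgn(y_1-\tilde y)\ne\sgn(y_2-\tilde y)$, so $[z,\tilde y]\notin X$. Hence $[z,y_1]\in B$ iff $[z,y_2]\in B$. Thus for every sink $y$ over $z$ we have $z\in B^*$ iff $[z,y]\in B$. This statement transfers to $K$, and Claim 1 applies.

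\smallskip\noindent{\em Claim 3: There is a real neighbourhood $N_0$ of $0$ such that the segment over every $z\in N_0\cap\bd B^*$ contains a singular point.}
Choose $N_0$ such that $[z,\pm\rho]\notin X$ for $z\in N_0$. Suppose all points of $X$ on the segment over $z_0\in N_0$ are regular. They form a compact discrete set, so there are finitely many. As $X$ is closed, there is a ball around $z_0$ over which the segments meet $X$ precisely in continuous graphs $-\rho<\varphi_1<\dots<\varphi_k<\rho$. We may assume that $s$ and membership in $B$ are constant on each graph.

The $k+1$ remaining bands are connected and miss $X$, so membership in $B$ is constant on them as well. Whether $y$ is a sink over $z$ depends only on the graph or band containing $[z,y]$. Hence membership in $B^*$ is constant on the ball, and $z_0\notin\bd B^*$.

\smallskip\noindent{\em Claim 4: $B^*$, $V^*$ and $\pi p$ satisfy (\ref{calm}).}
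Let $z\in(\bd B^*)_K$ be infinitesimal. By Claim 3, $V^*(z)=\pi V(x)$ for a singular point $x\in X_K$ on the segment over $z$. By (\ref{small}), $x$ is infinitesimal. Since $x$ is singular, (G2) gives $x_m-p_m=O(\pi(x-p))$, and therefore $x-p=O(z-\pi p)$. The map $\pi$ is linear with real coefficients, so
\[
V^*(z)-\tfrac{d}{dt}(\pi p)=\pi(V(x)-\dot p)=O(x-p)=O(z-\pi p).
\]

\smallskip
Both $B^*$ and $V^*$ are definable. By Claims 2 and 4 and the induction hypothesis, $\theta_{m-1}(B^*,V^*)$ holds iff $p\in B_K$. We have shown this for every $c$ in a dense open set and, for each such $c$, for all sufficiently small $\rho$. A dense open set contains a ball and meets every ball. Hence $\theta_m(B,V)$ holds iff $p\in B_K$. \QED

\begin{theorem}\label{thm-in}
For every $n$ we can compute a first-order formula ${\sf In}_n(F,B;a)$, in the language of ordered rings with symbols for $F:\R^n\to\R^n$ and $B\subseteq\R^n$, with the following property. Let $F$ be locally Lipschitz, and let $F$ and $B$ be locally definable in some polynomially bounded o-minimal structure. Then the solution of $\dot x=F(x)$, $x(0)=a$ is eventually in $B$ if ${\sf In}_n(F,B;a)$ holds, and eventually outside $B$ otherwise.
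\end{theorem}
\Proof Put
\[
B_a=\{x\mid|x|\le1,\ a+x\in B\},\qquad V_a(x)=F\big(a+x/\max(1,|x|)\big),
\]
and ${\sf In}_n(F,B;a):=\theta_n(B_a,V_a)$. Both $B_a$ and $V_a$ are definable, and $V_a$ is Lipschitz. Let $\gamma$ solve $\dot\gamma=V_a(\gamma)$ with $\gamma(0)=0$. For small $t$, the solution in the statement is $a+\gamma$.

Form $K$ from $V_a$ and $\gamma$, and let $p$ be the germ of $\gamma$. Then $p$ is infinitesimal and $\dot p=V_a(p)$, so (\ref{calm}) follows from the Lipschitz inequality. Lemmas~\ref{lem-key} and~\ref{lem-germs}(a) give the result. \QED

\subsection{Constraint synthesis}

For $H,P\subseteq\R^n$ let ${\sf Pres}(F,H,P)$ be the sentence
\[
\forall a\in H\cap P\ \ \neg{\sf In}_n(F,H\setminus P;a)\quad\wedge\quad
\forall a\in H\setminus P\ \ \neg{\sf In}_n(-F,H\cap P;a).
\]
The reduction of invariance to two local conditions of this kind is due to Liu, Zhan and Zhao \cite{lzz}.

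\begin{lemma}\label{lem-pres}
Let $F$ be locally Lipschitz, and let $F,H,P$ be locally definable in a polynomially bounded o-minimal structure. Then ${\sf Pres}(F,H,P)$ holds iff no solution $\gamma:[0,T]\to H$ of $\dot x=F(x)$ starts in $P$ and ends outside $P$.
\end{lemma}
\Proof If one of the conjuncts fails at $a$, Theorem~\ref{thm-in} provides such a solution, starting or ending at $a$.

Conversely, given such a solution, let $\tau=\sup\{t\mid\gamma(t)\in P\}$ and $a=\gamma(\tau)$. If $a\in P$, then $\tau<T$ and $\gamma((\tau,T])\subseteq H\setminus P$, so the first conjunct fails. If $a\notin P$, the backward solution from $a$ visits $H\cap P$ at arbitrarily small positive times. By Theorem~\ref{thm-in} the second conjunct fails. \QED

\begin{theorem}[Main theorem]\label{thm-main}
Let $S$ and $\Phi$ satisfy Assumption 1.
\begin{itemize}
\item[(a)] We can compute a constraint $\overline\Gamma$ such that, for every interpretation $\A$ satisfying Assumptions 2 and 3,
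\[
\A\models\overline\Gamma\quad\text{iff}\quad\Phi\text{ is an inductive invariant of $S$ in }\A.
\]
Thus, on these interpretations, $\overline\Gamma$ is the weakest of all constraints which guarantee invariance.
\item[(b)] Suppose the parameters are given by templates, i.e.\ by $\Pi_0$-formulae which define an interpretation $\A_b$ for every value of a tuple $b$ of coefficients. Let $\Gamma(b)$ be a $\Pi_0$-formula such that, whenever $\Gamma(b)$ holds, $\A_b$ satisfies Assumption 2 and all $F_q(\cdot,d)$ are locally Lipschitz. Then we can compute a quantifier-free condition on $b$ which is exact under $\Gamma$, and decide whether $\Phi$ is an inductive invariant under $\Gamma$.
\end{itemize}
\end{theorem}
\Proof (a) Let $\Phi=\forall u\,\psi$. Let $U$ consist of the fixed arguments of $\Phi$ and of new variables $w$, one more than there are in $u$. Purify $\Phi[U]$ as in Lemma~\ref{lem-hier}, using new variables $v$. We obtain a $\Pi_P$-formula $\Phi_0(x,d,w,v)$, which includes the congruence axioms. By Assumption 1, neither $U$ nor these axioms contain $x$. Put $P_{d,w,v}=\{x\mid\Phi_0(x,d,w,v)\}$.

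We claim that a flow with discrete values $d$, from $x^0$ to $x^1$, destroys $\Phi$ for some choice of the state functions iff $x^0\in P_{d,w,v}$ and $x^1\notin P_{d,w,v}$ for some $w,v$.

If the flow destroys $\Phi$, let $w$ include values of $u$ at which $\psi$ fails at $x^1$. Let $v$ be the corresponding values of the state functions. Then $\Phi_0$ holds at $x^0$ and fails at $x^1$.

Conversely, let $w,v$ be given. The congruence axioms hold, so there are state functions with the values $v$, and they satisfy $\Phi[U]$ at $x^0$. By Assumption 2 we can change them, keeping the values $v$, so that $\Phi$ holds at $x^0$. At $x^1$ the congruence axioms still hold, so one of the instances of $\psi$ fails. This proves the claim.

Each $P_{d,w,v}$ is empty or a finite intersection of sets defined by $\psi_0$. By Assumption 3, Lemma~\ref{lem-pres} applies to it. Together with Theorem~\ref{thm-discrete}, this shows that we can take
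\[
\overline\Gamma:=\Gamma_{\rm d}\wedge\bigwedge_{q\in Q}\forall d,w,v\ \ {\sf Pres}\big(F_q(\cdot,d),\,{\sf Inv}_q(\cdot,d),\,P_{d,w,v}\big).
\]

(b) Under $\Gamma$, Assumption 3 holds with $\RR$ the real field. Substituting the templates turns $\overline\Gamma$ into a $\Pi_0$-formula $\overline\Gamma(b)$. Quantifier elimination for real closed fields gives the required condition and decides $\forall b\,(\Gamma(b)\to\overline\Gamma(b))$. \QED

\noindent{\bf Comment.} For a hybrid automaton with quantifier-free mode invariants and quantifier-free $\Phi$, one constraint $\overline\Gamma$ is exact for {\em all} analytic choices of the parameters. No bound on degrees or orders of vanishing is needed, and the sets involved need not be closed, convex or smoothly bounded.

\section{Limits of exact synthesis}\label{sec-limits}

\begin{theorem}\label{thm-limits}
The following hold already for systems with one mode and $\Sigma=\emptyset$.
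\begin{itemize}
\item[(a)] There is a system for which the universal constraints guaranteeing invariance have no weakest member. This holds on every class of continuous interpretations which contains the polynomial ones.
\item[(b)] For every integer $r\ge1$ there is a system for which no constraint is exact on all $C^r$ interpretations.
\item[(c)] For every $\beta\in(0,1)$ there is a system for which no constraint is exact on all semialgebraic, locally $\beta$-H\"older interpretations.
\item[(d)] It is undecidable whether $\Phi$ is an inductive invariant in all analytic interpretations.
\end{itemize}
\end{theorem}
\Proof In all cases ${\sf Init}={\sf Update}=\bot$, there is a variable $t$ with $\dot t=1$, and $\Phi=(t\le0)$. So invariance fails iff a flow of positive duration starts at $t=0$.

\smallskip\noindent(a) Let $\dot y=f(t)$ and ${\sf Inv}=(y=0)$. For $k\ge1$, the universal constraint $\forall t\,(0<kt<1\to f(t)\ne0)$ guarantees invariance. Every non-zero polynomial satisfies one of these constraints. A weakest universal constraint would thus hold for all non-zero polynomials, and it must fail for $f=0$. Its failure for $f=0$ is witnessed by finitely many values $f(b_1)=\dots=f(b_l)=0$. It then also fails for $f=\prod_i(t-b_i)$, a contradiction.

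\smallskip\noindent(b) Let $k=r+1$, $\dot y=f(t)$ and ${\sf Inv}=(f(t)\ne0\vee y=at^{k+1})$, where $a$ is a constant parameter. Interpret $f$ by
\[
f(t)=\frac{(t-1)^k(2-t)^k}{t}\ \ (1\le t\le2),\qquad f(2t)=2^kf(t),\qquad f(t)=0\ \ (t\le0).
\]
This function is $C^r$: its derivatives of order $j\le r$ vanish at the powers of $2$ and are $O(t^{k-j})$ at $0$. Its positive zeros are the powers of $2$.

A flow starting at $t=0$ has $y(0)=0$, so $y(2^{-j})=\alpha\,2^{-j(k+1)}$ with $\alpha=(2^{k+1}-1)^{-1}\int_1^2f$. Hence invariance fails iff $a=\alpha$. As $\int_1^2f\in\mathbb Q+(-2)^k\log2$, the number $\alpha$ is transcendental.

The function $f$ is definable without real constants in $(\R,+,\cdot,<,2^{\mathbb Z})$. An exact constraint would make $\alpha$ definable in the same way. But the real algebraic numbers form an elementary substructure of this structure \cite{vdd85}, a contradiction.

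\smallskip\noindent(c) Choose an integer $N\ge2$ with $1-1/N\ge\beta$. For $w\in\mathbb C=\R^2$ let $G(t,w)=t^{N-1}w/\max(t^N,|w|)$ if $t>0$, and $G(t,w)=0$ otherwise. This map is semialgebraic and locally Lipschitz in $t$, uniformly in $w$. For $t>0$,
\[
|G(t,w)-G(t,\tilde w)|\le\min(|w-\tilde w|/t,\,2t^{N-1})\le2|w-\tilde w|^{1-1/N}.
\]
So $G$ is locally $\beta$-H\"older. Use its components to interpret two functional parameters in the system
\begin{gather*}
\dot w_1=(N+i)\,G(t,w_1),\qquad\dot w_2=(N+ia)\,G(t,w_2),\\
{\sf Inv}=\big(|w_1|=|w_2|=t^N\ \wedge\ |w_1-t^N|^2+|w_2-t^N|^2\ge b\,t^{2N}\big),
\end{gather*}
where $a,b$ are constant parameters. For $t>0$, the solutions with $|w_1|=|w_2|=t^N$ are $t^N(z_1e^{i\log t},z_2e^{ia\log t})$ with $|z_1|=|z_2|=1$. They extend to $C^1$ solutions at $t=0$.

For $b>0$, invariance therefore fails iff some backward half-orbit $(z_1e^{i\tau},z_2e^{ia\tau})$ keeps distance at least $\sqrt b$ from $(1,1)$. For irrational $a$, all half-orbits are dense in the torus. For rational $a$, the orbits are compact and some of them miss $(1,1)$. So invariance fails for some $b>0$ iff $a\in\mathbb Q$. An exact constraint would make $\mathbb Q$ semialgebraic.

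\smallskip\noindent(d) We use a standard device from the theory of power series solutions, cf.\ \cite{dl}. Given $P\in\mathbb Z[a_1,\dots,a_k]$, let $\dot y_j=f_j(t)$ and
\[
{\sf Inv}=\Big(P(a)=0\wedge\bigwedge_{j=1}^k\big(tf_j(t)=a_jy_j\wedge(t=0\vee y_j\ne0)\big)\Big).
\]
Along a flow starting at $t=0$ we have $y_j=C_jt^{a_j}$ for $t>0$, with $C_j\ne0$. If $f_j$ is analytic, then $y_j$ is analytic at $0$, which forces $a_j\in\mathbb N$. Conversely, a zero $a\in\mathbb N^k$ of $P$ gives the flow $y_j=t^{a_j}$ for suitable polynomials $f_j$. This reduces Hilbert's tenth problem, which is undecidable \cite{mat}, to failure of invariance. \QED

\noindent{\bf Comment.} The symbol elimination algorithm of \cite{source} returns universal formulae. By (a), no choice of instances makes it exact for all such flows. By (d), the decidability statement in Theorem~\ref{thm-main}(b) does not extend to unrestricted analytic parameters, although synthesis does.

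\section{Conclusions}\label{sec-concl}

We have shown that, under Assumptions 1--3, inductive invariance is a first-order property of the parameters, given by a computable formula. For tame Lipschitz flows this replaces the sufficient constraints of \cite{source} by exact ones. In contrast with \cite{lzz,pt,gs,pp}, the formula does not depend on the functions which are later substituted for the parameters.

Our results concern the real field, whereas the discrete results of \cite{source} allow other base theories. We have not treated differential inclusions, or families with an unbounded number of continuous variables as in \cite{sm}. The number of quantifier alternations in our constraint grows with the dimension, and we make no claim of practical efficiency. We do not know whether polynomial boundedness can be omitted from Theorem~\ref{thm-in}.

\begin{thebibliography}{99}\small
\bibitem{collins} G.~E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In {\em Automata Theory and Formal Languages}, LNCS 33, 1975.
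\bibitem{dl} J.~Denef and L.~Lipshitz. Power series solutions of algebraic differential equations. {\em Math. Ann.} 267, 1984.
\bibitem{vdd85} L.~van den Dries. The field of reals with a predicate for the powers of two. {\em Manuscripta Math.} 54, 1985.
\bibitem{vdd86} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. {\em Bull. Amer. Math. Soc.} 15, 1986.
\bibitem{vdd97} L.~van den Dries. $T$-convexity and tame extensions II. {\em J. Symbolic Logic} 62, 1997.
\bibitem{vddbook} L.~van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{gs} K.~Ghorbal and A.~Sogokon. Characterizing positively invariant sets: inductive and topological methods. arXiv:2009.09797.
\bibitem{kb} K.~A. Khan and P.~I. Barton. Switching behavior of solutions of ordinary differential equations with abs-factorable right-hand sides. {\em Systems Control Lett.} 84, 2015.
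\bibitem{lzz} J.~Liu, N.~Zhan and H.~Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. In {\em EMSOFT 2011}. arXiv:1102.0705.
\bibitem{ms} D.~Marker and C.~Steinhorn. Definable types in o-minimal theories. {\em J. Symbolic Logic} 59, 1994.
\bibitem{mat} Yu.~Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{mostowski} T.~Mostowski. Lipschitz equisingularity. {\em Dissertationes Math.} 243, 1985.
\bibitem{nagumo} M.~Nagumo. \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. {\em Proc. Phys.-Math. Soc. Japan} 24, 1942.
\bibitem{pp} P.~Panja and A.~Platzer. Complete semialgebraic invariance axiomatization: topological properties. arXiv:2612.13161.
\bibitem{parusinski} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. {\em Ann. Sci. \'Ecole Norm. Sup.} 27, 1994.
\bibitem{pawlucki} W.~Paw{\l}ucki. Lipschitz cell decomposition in o-minimal structures I. {\em Illinois J. Math.} 52, 2008.
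\bibitem{pms} D.~Peuter, P.~Marohn and V.~Sofronie-Stokkermans. On the verification of parametric systems. arXiv:2310.18069.
\bibitem{pt} A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. {\em J. ACM} 67, 2020. arXiv:1905.13429.
\bibitem{source} V.~Sofronie-Stokkermans. Parametric systems: verification and synthesis. arXiv:1910.05208.
\bibitem{sm} V.~Sofronie-Stokkermans and P.~Marohn. On verification and constraint generation for families of similar hybrid automata. arXiv:2505.09244.
\bibitem{sussmann} H.~J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. {\em J. Differential Equations} 43, 1982.
\end{thebibliography}
\end{document}
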